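# Fairness and Throughput in Single-Source Routing with Arbitrary Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Once each connection in a network has been given a path, congestion control sets the rates, and the standard model of the outcome is the max-min fair allocation. Kleinberg, Rabani and Tardos asked how well one can do by choosing the paths, for connections with a common source in a directed graph, when this equilibrium is imposed exactly.

We give a polynomial-time algorithm for single-source networks with arbitrary edge capacities. For every $h$ at once, the $h$ smallest rates of the resulting equilibrium sum to at least $1/576$ of the largest value attained by any feasible single-path allocation, in equilibrium or not. One routing therefore approximates the minimum rate, the throughput, and every $p$-mean between them. No assumption relates the rates to the smallest capacity. The lexicographically fairest routing lacks this property: with $k$ connections, its worst-case loss in throughput is a factor of $\Theta(\log k/\log\log k)$.

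When every link has unit capacity in both directions, we obtain a coordinate-wise guarantee with the optimal factor. There is then a routing, computable in polynomial time, whose exact equilibrium gives each connection more than half of its rate in the fairest fractional flow with rates capped at 1. We do not settle whether a constant coordinate-wise factor is possible in all directed unit-capacity graphs.

## 1 Introduction

**Routing under congestion control.** An operator who chooses the paths of a set of connections does not also choose their rates. The network divides the bandwidth on those paths, and the result is usually modeled as the max-min fair allocation [2]. Kleinberg, Rabani and Tardos [11] proposed treating this as a constraint on optimization: select one path per connection, and evaluate the selection by the rates that the network then imposes.

If the connections have a common source and may split their traffic, fairness and throughput do not conflict. Megiddo [15] showed that the fairest fractional flow is a maximum flow. Moreover, for every $h$, it gives the $h$ worst-off connections the largest possible total. The question raised in [11] is how much of this survives when each connection has a single path. That paper proves that finding the fairest routing is NP-hard, and gives a 2-approximation for unit capacities whose rates satisfy a relaxed equilibrium condition. It keeps the exact condition for two load balancing problems, which correspond to networks of depth two and three. A good approximation in general directed graphs under the exact condition is left open there.

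Later work has gone in two directions. One drops the equilibrium condition and asks for an allocation that is good for many objectives at once; the general guarantees lose logarithmic or polylogarithmic factors [6, 7, 13]. The other keeps the condition. Harks, Hoefer, Schewior and Skopalik [9] obtain throughput within a factor 2 of optimal when all connections share *both* endpoints. Amaldi et al. [1] give hardness results and exact methods for general terminal pairs, and Ferreira et al. [4] give impossibility results for Clos networks. We are not aware of a published constant-factor guarantee under the exact condition for a common source, arbitrary terminals and arbitrary capacities.

**Formulating the problem: Equilibrium and prefix sums.** Let $G=(V,E)$ be a directed graph, possibly with parallel edges, with rational capacities $c_e>0$. We are given a source $s$ and terminals $t_1,\dots,t_k\ne s$, all reachable from $s$ and not necessarily distinct. A *routing* assigns to connection $i$ a simple path from $s$ to $t_i$. An upper bound on the rate of a connection can be modeled by an extra edge into its terminal.

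An allocation $r\in\mathbb R_{\ge0}^k$ is *feasible* on a routing if the rates on each edge $e$ sum to at most $c_e$. The edge is *saturated* if they sum to exactly $c_e$. A *single-path allocation* is one that is feasible on some routing, and its *throughput* is $\sum_i r_i$. One allocation is *fairer* than another if its sorted vector of rates is lexicographically greater.

Each routing has a unique fairest feasible allocation, which we call its *equilibrium*. We use the standard characterization [2]:

> (†) A feasible allocation is the equilibrium if and only if every connection has a *bottleneck*: a saturated edge of its path on which no connection has a larger rate.

In particular, a connection whose bottleneck $e$ is used by $n$ connections has rate at least $c_e/n$. The equilibrium can be computed in polynomial time. A *fairest routing* is one whose equilibrium is fairest among all single-path allocations.

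Write $\sigma_h(r)$ for the sum of the $h$ smallest entries of $r$, and let $U_y(r)=\sum_i\min(r_i,y)$. These are related by

$$\sigma_h(r)=\max_{y\ge0}\ \bigl(U_y(r)-(k-h)y\bigr), \tag{1}$$

where the maximum is attained at the $h$-th smallest entry. Following [11], $r$ is a *prefix-sum* $C$-approximation to $r'$ if $\sigma_h(r)\ge\sigma_h(r')/C$ for all $h$. It is a *coordinate-wise* $C$-approximation if the same inequality holds for the $h$-th smallest entries themselves. With general capacities, an example in [11] rules out a constant coordinate-wise approximation to the fractional optimum, so prefix sums are the natural measure in that setting.

**Summary of results: Arbitrary capacities.** Our main result is an analogue of Megiddo's theorem for single paths, up to a constant factor. In polynomial time we find a routing whose exact equilibrium is a prefix-sum 576-approximation to *every* single-path allocation. We have not tried to optimize the constant. The common source is needed, since with two sources every equilibrium can lose a factor $\Omega(\sqrt k)$ in throughput.

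There are two obstacles. The first is that we cannot create slack by scaling rates down, because the network raises them again. A connection meant to receive little can grow and block many others in series. We show that any single-path allocation with positive rates can nevertheless be replaced by an equilibrium on other paths, at a loss of a factor 6 in prefix sums.

The second obstacle is that a connection with a large rate cannot use edges of small capacity. The fractional flow relaxation then has an unbounded gap, and the structure behind Megiddo's theorem is lost. It is no longer clear that one allocation can be good for all prefix sums, even without the equilibrium condition. We prove that such an allocation exists, using a relaxation that accounts for the widths of paths.

Several ingredients come from earlier work. Lemma 3.2 adapts Pym's linkage theorem [16], and its proof is a deferred-acceptance argument [5] of the kind also used in [11]. Rounding one class of equal demands at a time is standard for single-source unsplittable flow [12, 17]; see also [3]. Keeping only a geometrically spaced set of optimal solutions is a familiar device in simultaneous optimization, as in [8].

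**Summary of results: The fairest routing.** It is asked in [11] whether the fairest routing has maximum throughput, and noted that it need not. We determine the loss for single-source networks with arbitrary capacities. In the worst case it is a factor $\Theta(\log k/\log\log k)$. Thus the routing of our main theorem cannot be obtained by optimizing the lexicographic order, even with unlimited computation.

**Summary of results: Full-duplex networks.** Suppose that every link has unit capacity in both directions, with parallel links allowed. For these networks we answer the open question of [11] in its coordinate-wise form. We find a routing whose exact equilibrium gives every connection more than half of its rate in the fairest fractional flow with rates capped at 1. The factor 2 is best possible. The proof uses the reverse direction of links, and we do not obtain a constant coordinate-wise factor for general directed unit-capacity graphs.

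**Organization.** Section 2 converts a feasible allocation into an equilibrium. Section 3 constructs an allocation that is good for all prefix sums and proves the main theorem. Section 4 analyzes the fairest routing, and Section 5 treats full-duplex networks. The last two sections are independent of the others.

## 2 From Feasible Allocations to Equilibria

In this section we are given a routing $Q_1,\dots,Q_k$ and a feasible allocation $\rho$ on it, with every $\rho_i>0$. The equilibrium of this routing may be much worse than $\rho$. Our plan is to regard each $Q_j$ as a reservation of $\rho_j$ units. A connection that outgrows its own reservation is diverted onto a single other reserved path, so that its growth is charged to one reservation at a time.

We first record when rerouting leaves the small rates of an equilibrium undisturbed.

**Lemma 2.1** *Let $r$ be the equilibrium of a routing, let $x>0$, and call connection $i$ active if $r_i>x$. Reroute some of the active connections. Suppose that, with rates $\min(r_i,x)$, every edge now used by an active connection has load strictly below its capacity. Then in the new equilibrium the inactive connections keep their rates, and the active connections have rates greater than $x$.*

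*Proof.* Fix the rates of the inactive connections, and give the active ones their equilibrium in the remaining capacities. Every edge that they use has more than $x$ remaining per active connection, so each of them receives more than $x$. Its bottleneck in the remaining capacities is then a bottleneck for the whole allocation.

The old bottleneck of an inactive connection is saturated by inactive connections alone. By hypothesis no active connection uses it, so it is still a bottleneck. The allocation therefore satisfies (†). ■

### The Rerouting Algorithm

We call the fixed paths $Q_j$ *hosts*, and give $Q_j$ an initial *budget* of $\rho_j$. The algorithm maintains a routing $P_1,\dots,P_k$, starting from $P_i=Q_i$. It works in rounds at levels $x=x_0,2x_0,4x_0,\dots$, where $x_0=\frac12\min_i\rho_i$.

During round $x$, a host is *open* if its current budget is at least $2x$. Budgets decrease and levels increase, so a host that has closed never reopens. A connection is *active* in round $x$ if its equilibrium rate at the start of the round exceeds $x$. We process the active connections $i$ one at a time, as follows.

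- If $Q_i$ is open, connection $i$ pays $2x$ out of the budget of $Q_i$. It has never been moved, and it stays on $Q_i$.
- If $Q_i$ is closed but some host is open, let $v$ be the last vertex of $P_i$ that lies on an open host, say $Q_j$. Replace the part of $P_i$ before $v$ by the part of $Q_j$ before $v$. Connection $i$ pays $2x$ out of the budget of $Q_j$.
- If no host is open, do nothing.

In the second case $v$ exists because $s$ lies on every host, and the new path is simple by the choice of $v$. Once $2x>\max_j\rho_j$ the rounds change nothing, so the algorithm runs in polynomial time. For the analysis we let the rounds continue indefinitely.

Budgets never become negative, and $\rho$ is feasible. Hence, for every edge $e$,

$$\text{(payments made to hosts containing } e)+\text{(remaining budgets of these hosts)}\ \le\ c_e. \tag{2}$$

**Lemma 2.2** *Let $r$ be the equilibrium at the end of round $x$.*

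*(a) Connections inactive in this round have kept their rates, and active connections have $r_i>x$.*

*(b) If an edge $e$ lies on a host that is open at the end of the round, then each connection $i$ using $e$ has paid at least $\min(r_i,2x)$ to a host containing $e$.*

*Proof.* We use induction on the rounds. Initially all rates are at least $\min_i\rho_i>x_0$, since $\rho$ is feasible. In the first round every connection therefore pays its own host and none moves, so both statements hold.

Consider a later round $x$. For (a) we check the hypothesis of Lemma 2.1, using the rates from the start of the round truncated at $x$. Let $e$ be an edge used by an active connection after the round.

If no connection has joined $e$ in this round, then all its users were there before, and one of them has had its rate strictly reduced by the truncation. So the load is below $c_e$.

Otherwise $e$ lies on a host that was open during this round, and hence at the end of the previous one. By (b) for that round, every old user of $e$ has paid at least its truncated rate to a host containing $e$. Every newcomer has truncated rate $x$ and has just paid $2x$ to such a host. By (2), the load is again below $c_e$. This proves (a).

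For (b), let $x'\le x$ be the last round so far in which $i$ was active. The edge $e$ lay on an open host when $i$ was processed in round $x'$. After that step, every edge of $P_i$ that lay on an open host belonged to the host that $i$ paid. So $i$ paid $2x'$ to a host containing $e$. If $x'=x$ we are done. Otherwise $i$ was inactive in round $2x'$, and its rate has been at most $2x'$ ever since. ■

From now on $r$ denotes the final equilibrium. By part (a), connection $i$ is active in round $x$ exactly when $r_i>x$.

**Lemma 2.3** *If $Q_i$ is open at the end of round $x$, then $r_i>2x$.*

*Proof.* At the end of round $x$, connection $i$ is still on $Q_i$. If its rate at that time were at most $2x$, its bottleneck $e\in Q_i$ would be saturated by rates of at most $2x$. By Lemma 2.2(b), the payments to hosts containing $e$ would total at least $c_e$. This contradicts (2), because $Q_i$ has positive budget. Hence $i$ is active in round $2x$. ■

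**Theorem 2.4** *Given a single-source routing and a feasible allocation $\rho$ on it with positive rational rates, one can find in polynomial time a routing whose equilibrium $r$ satisfies $\sigma_h(r)\ge\sigma_h(\rho)/6$ for all $h$.*

*Proof.* We show that

$$U_{6z}(\rho)\le 6\,U_z(r)\qquad\text{for all } z>0. \tag{3}$$

For $z\le x_0$ the right side equals $6kz$, so (3) holds. Otherwise let $x$ be the level with $x<z\le2x$. Let $D$ be the set of connections whose hosts are closed at the end of round $x$. By Lemma 2.3, every connection outside $D$ has $r_i>z$.

For $j\in D$, let $x_j\le x$ be the first round at whose end $Q_j$ is closed. Then $r_j>x_j$: this follows from Lemma 2.3 for the preceding round, or from $r_j>x_0$ if there is none. So the budget left in $Q_j$ at the end of round $x$ is less than $2x_j<2\min(r_j,z)$.

Through round $x$, connections outside $D$ pay only their own hosts. A connection $i\in D$ pays at most $2x'$ in each round $x'<\min(r_i,z)$, for a total below $4\min(r_i,z)$. Adding payments and remaining budgets gives

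$$\sum_{j\in D}\rho_j\le 6\sum_{j\in D}\min(r_j,z).$$

Each connection outside $D$ contributes at most $6z$ to the left side of (3) and exactly $6z$ to the right side. This proves (3).

Now let $y$ be the $h$-th smallest entry of $\rho$. By (1) and (3),

$$\sigma_h(\rho)=U_y(\rho)-(k-h)y\ \le\ 6\bigl(U_{y/6}(r)-(k-h)y/6\bigr)\ \le\ 6\,\sigma_h(r).\qquad ■$$

## 3 One Routing for All Prefix Sums

By Theorem 2.4, it remains to find one single-path allocation that approximates all the others. We first find such an allocation in a relaxation, and then round it.

### A Relaxation That Accounts for Widths

The *width* of a path is the smallest capacity on it. A *path flow* gives each connection $i$ nonnegative amounts on $s$–$t_i$ paths, with total load at most $c_e$ on each edge. The *rate* of $i$ is the sum of its amounts. We use the same letter for a path flow and its vector of rates, and all amounts below are rational.

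A path flow is *admissible* if, for every $i$ and every $y>0$, the paths of $i$ that have width at most $y$ carry at most $y$ in total. It is *wide* if every path of $i$ has width at least the rate of $i$. Every wide flow is admissible, and every single-path allocation is wide.

Let $R$ be the set of rate vectors of admissible flows. It is described by a linear program of polynomial size. For each $i$ and each capacity value $w$, take an $s$–$t_i$ flow of value $v_{iw}$ on the edges of capacity at least $w$. Impose the joint capacity constraints, together with $\sum_{w'\le w}v_{iw'}\le w$ for all $i$ and $w$. Decomposing a solution into paths gives an admissible flow. Conversely, grouping the paths of an admissible flow by width gives a solution.

By (1), we can maximize $\sigma_h$ over $R$, or impose lower bounds on several $\sigma_h$, by linear programming. Define

$$p_h=\max_{a\in R}\sigma_h(a)>0.$$

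**Lemma 3.1** *Let $a$ be an admissible flow.*

*(a) There is a wide flow with rates $a/2$.*

*(b) If every $a_i>0$, one can find in polynomial time a routing with a feasible allocation $\rho$ such that $\rho_i\ge a_i/12$ for all $i$.*

*Proof.* For (a), discard the paths of $i$ of width at most $a_i/2$. They carry at most $a_i/2$. Scale the remaining amounts down to a total of exactly $a_i/2$.

For (b), reduce the rate of $i$ further to the largest integer power of two $d_i\le a_i/2$, so that $d_i>a_i/4$. For each value $d$, let $\varphi^d_e$ be the load on $e$ from the connections with $d_i=d$. This load is zero unless $c_e\ge d$. By integrality of network flows, these connections can be given single paths with at most $\lceil\varphi^d_e/d\rceil$ of them on each edge $e$. At rates $d_i$, the total load on $e$ is at most

$$\sum_d\varphi_e^d+\sum_{d\le c_e}d\ \le\ 3c_e,$$

where $d$ ranges over powers of two. Take $\rho_i=d_i/3$. ■

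### Combining Two Flows

In an ordinary flow problem, augmenting paths increase the total flow without decreasing any rate. They are not available here, because an augmentation may hand a narrow path to a large connection. The next lemma gives a substitute when all the added rates are at least as large as the existing ones.

**Lemma 3.2** *Let $f$ be an admissible flow with all rates at most $z$. Let $g$ be a wide flow in which each rate is either $0$ or at least $z$. Then there is an admissible flow $a$ with*

$$f_i\le a_i\le\max(f_i,g_i)\ \text{ for all } i,\qquad\text{and}\qquad\sum_i a_i\ge\sum_i g_i.$$

*Proof.* Choose $\varepsilon>0$ dividing all path amounts of $f$ and $g$, and split both flows into *strands* of amount $\varepsilon$. Give each edge $\lfloor c_e/\varepsilon\rfloor$ *slots*. Also append to the strands of connection $i$ a virtual last edge with $\max(f_i,g_i)/\varepsilon$ slots. On every edge, assign the $f$-strands to distinct slots, and separately assign the $g$-strands to distinct slots. Each strand is now a sequence of slots, and each slot lies on at most one strand of each kind.

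Give each $f$-strand a pointer, initially at its last slot. We may move a pointer one slot toward the source in either of two situations:

- its slot lies on no $g$-strand;
- its slot lies on a $g$-strand that has another pointer on an earlier slot.

A pointer that moves from the first slot of its strand disappears. Make moves until none is possible. Each remaining pointer is then on a $g$-strand, and no $g$-strand has two pointers.

We form new strands as follows. An $f$-strand whose pointer has disappeared is kept whole, and so is a $g$-strand without a pointer. If an $f$-strand has its pointer at slot $q$ of a $g$-strand, we follow the $g$-strand up to and including $q$, and continue along the $f$-strand.

The new strands use disjoint slots. The retained parts of the $f$-strands consist of the slots that pointers have left. The earliest pointer on a $g$-strand never moves, although an earlier one may arrive. So if a pointer has left some slot of a $g$-strand, that strand ends with a pointer on an earlier slot. The retained parts of the $g$-strands therefore contain no slot that a pointer has left.

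Shortcut the new strands to simple paths, and let $a$ be the resulting path flow. Every $f$-strand yields a new strand for the same connection, so $a_i\ge f_i$. The virtual edges give $a_i\le\max(f_i,g_i)$. Every $g$-strand begins a different new strand, so $\sum a_i\ge\sum g_i$.

It remains to check admissibility. All $g$-strands have width at least $z$. A strand derived from an $f$-strand of width $w$ thus has width at least $\min(w,z)$. Fix $i$ and $y$, and consider the new strands of $i$ that have width at most $y$.

- If $y<z$, they all come from $f$-strands of width at most $y$, so they carry at most $y$.
- If $z\le y<g_i$, they all come from $f$-strands, because $g$ is wide. They carry at most $f_i\le z\le y$.
- If $y\ge\max(z,g_i)$, they carry at most $a_i\le y$. ■

We now apply this to optimal solutions for successive prefixes. A new solution is used only when it is much better than the current one. In that case its small rates contribute little and can be discarded, which is what Lemma 3.2 requires.

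**Lemma 3.3** *There is an $a\in R$ with $\sigma_h(a)\ge p_h/8$ for all $h$.*

*Proof.* Put $q_h=p_h/2$. For each $h$, apply Lemma 3.1(a) to a flow attaining $p_h$. Let $z_h$ be the $h$-th smallest rate of the result, and reduce all larger rates to $z_h$. We obtain a wide flow $g^h$ with

$$\sigma_h(g^h)=q_h,\qquad \sum_i g_i^h=q_h+(k-h)z_h,\qquad \sigma_m(g^h)\le q_m\ \text{ for all } m.$$

We process $h=1,\dots,k$ in order. After step $h$ we have an admissible flow $a$, an index $m\le h$ and a number $z$ such that

(i) $a_i\le z$ for all $i$;

(ii) $\sum_i a_i\ge q_m/2+(k-m)z$;

(iii) $\sigma_j(a)\ge q_j/4$ for all $j\le h$.

For $h=1$, take $a=g^1$, $m=1$ and $z=z_1$.

At the start of a later step $h$, conditions (i) and (ii) give $\sigma_h(a)\ge q_m/2+(h-m)z$. If this bound is at least $q_h/4$, change nothing. Otherwise

$$q_m+(h-m)z<q_h/2. \tag{4}$$

Since $q_h=\sigma_h(g^h)\le q_m+(h-m)z_h$, inequality (4) forces $z_h>z$. The rates of $g^h$ that are below $z$ are therefore among its $h$ smallest. They sum to at most $\sigma_m(g^h)+(h-m)z$, which is less than $q_h/2$ by (4).

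Set those rates to zero, and apply Lemma 3.2 to $a$ and the remaining flow. The result $a'$ satisfies

$$a_i\le a_i'\le z_h\ \text{ for all } i,\qquad \sum_i a'_i\ge q_h/2+(k-h)z_h.$$

In particular $\sigma_h(a')\ge q_h/2$, and no earlier prefix sum has decreased. Replace $(a,m,z)$ by $(a',h,z_h)$. After step $k$, condition (iii) is the statement of the lemma. ■

### Putting the Steps Together

**Theorem 3.4** *For every directed single-source network with positive rational capacities, one can find in polynomial time a routing whose exact equilibrium $r$ satisfies*

$$\sigma_h(r)\ \ge\ \frac{\sigma_h(r')}{576}\qquad(h=1,\dots,k)$$

*for every single-path allocation $r'$, and more generally for every $r'\in R$.*

*Proof.* Compute $p_1,\dots,p_k$ by linear programming. Then find $a\in R$ with $\sigma_h(a)\ge p_h/8$ for all $h$ by one more linear program, which is feasible by Lemma 3.3. The strands of Lemma 3.2 are needed only for this existence statement. Every $a_i$ is at least $p_1/8>0$. Round $a$ by Lemma 3.1(b), and apply Theorem 2.4. The total loss is $8\cdot12\cdot6=576$. ■

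If $\sigma_h(a)\ge\sigma_h(b)$ for all $h$, then $\sum_i u(a_i)\ge\sum_i u(b_i)$ for every nondecreasing concave function $u$ [14]. This gives the following consequence.

**Corollary 3.5** *The equilibrium $r$ of Theorem 3.4 satisfies $\sum_i u(576\,r_i)\ge\sum_i u(r_i')$ for every nondecreasing concave $u$ and every single-path allocation $r'$. In particular, it is within a factor 576 of optimal for every $p$-mean of the rates with $-\infty\le p\le1$.*

The theorem fails with two sources, even for unit capacities. Take a directed path containing $n$ vertex-disjoint edges $e_1,\dots,e_n$. The first source is the start of this path and has $n^2$ connections to its end. The second source has an edge to the tail of each $e_j$, and one connection to the head of each $e_j$.

Throughput $n$ is feasible. In any equilibrium, however, each of the $n^2$ long connections has rate at least $1/(n^2+n)$. This leaves at most $1/(n+1)$ on each $e_j$ for the others, so the throughput is less than 2.

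## 4 The Throughput of the Fairest Routing

We now compare the fairest routing with the single-path allocation of maximum throughput. The upper bound shows that the fairest routing loses only a constant factor at each scale of rates. The example that follows shows that these losses can accumulate.

### An Upper Bound

Let $P_1,\dots,P_k$ be a fairest routing, with equilibrium $r$ and throughput $W$. Let $\rho$ be feasible on another routing $Q_1,\dots,Q_k$.

**Lemma 4.1** *For $y>0$, let $H_y=\{j: r_j\le y,\ \rho_j\ge8y\}$. Then $\sum_{j\in H_y}\rho_j\le4W$.*

*Proof.* Give connection $i$ the *size* $\min(r_i,2y)$. For $j\in H_y$, regard $Q_j$ as a host with budget $\rho_j/2$. The hosts containing an edge $e$ have total budget at most $c_e/2$.

In a *configuration*, each connection $i$ is either unassigned, or assigned to a host $Q_j$ at an edge $e\in P_i\cap Q_j$. An unassigned connection follows $P_i$, and we call all of $P_i$ its *suffix*. An assigned connection *borrows* the part of $Q_j$ before $e$, and then follows its suffix, which is the part of $P_i$ from $e$ onward.

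An edge $e$ is *blocked* if the suffixes containing it have total size greater than $c_e/2$. A configuration is *valid* if the total size assigned to each host is within its budget, and no borrowed edge is blocked. The sizes are feasible in a valid configuration. A blocked edge carries only suffixes, which fit because $r$ is feasible. Any other edge carries at most $c_e/2$ in suffixes and at most $c_e/2$ in borrowed parts. Routes that repeat a vertex can be shortcut.

The configuration with no assignments is valid. Choose a valid configuration that minimizes the total number of edges in suffixes plus the number of unassigned connections. We claim that every host has less than $2y$ of its budget unused. Suppose that $Q_j$ has at least $2y$ unused.

If $Q_j$ contains a blocked edge, let $e$ be the first one. The connections assigned at $e$ have total size at most $c_e/2$. So some connection has $e$ in its suffix without being assigned at $e$. Assign it to $Q_j$ at $e$, cancelling any previous assignment. No new edge becomes blocked, so the configuration remains valid. This contradicts minimality.

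If $Q_j$ contains no blocked edge, move connection $j$ onto $Q_j$ at rate $2y$, and give all other connections their sizes. This allocation is feasible. Compared with $r$, the rate of $j$ has risen from at most $y$ to more than $y$. All other rates of at most $y$ are unchanged, and all rates above $y$ remain above $y$. The allocation is therefore fairer than $r$, which is again a contradiction.

Each host thus has assigned size more than $\rho_j/2-2y\ge\rho_j/4$. All the sizes together sum to at most $W$. ■

**Lemma 4.2** *For every $B\ge2$, we have $\sum_j\rho_j\le\bigl(8(B+1)+4(\lceil\log_Bk\rceil+1)\bigr)W$.*

*Proof.* Consider the levels $B^tW/k$ for $t=0,\dots,\lceil\log_Bk\rceil$. The last is at least $W$. For each $j$, let $y(j)$ be the smallest level that is at least $r_j$, so that $y(j)\le W/k+Br_j$. The connections with $\rho_j<8y(j)$ contribute at most $8(B+1)W$. Every other connection lies in $H_{y(j)}$, and Lemma 4.1 bounds their contribution by $4W$ per level. ■

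### A Matching Example

Fix an integer $L\ge2$, and let $y_i=(4L)^{i-L}$ for $0\le i\le L$. The network contains a *spine* $s=v_{L+1},v_L,\dots,v_0$, in which the edge $e_i=(v_{i+1},v_i)$ has capacity $L+i$. *Class* $i$ consists of $n_i$ connections with terminal $v_i$, where $n_0=L/y_0$ and $n_i=1/y_i$ for $i\ge1$.

For each $i=1,\dots,L-1$, add a path on new vertices,

$$\Gamma_i:\quad s,\ a_1,\ b_1,\ a_2,\ b_2,\ \dots,\ a_{n_i},\ b_{n_i},$$

whose edges have capacity $2Ly_i$. Its last vertex is the terminal of one further connection, *guard* $i$. For each $j$, add edges $(s,a_j)$ and $(b_j,v_{i+1})$ of capacity $Ly_i$. We call $s,a_j,b_j,v_{i+1}$ a *bypass*. The total number of connections is at most $(4L)^{L+1}$.

For $1\le i\le L-1$, each connection of class $i$ can take its own bypass and then $e_i$, at rate $Ly_i$. Giving rate zero to all other connections, we obtain a single-path allocation of throughput $L(L-1)$. The fairest routing cannot use the bypasses, because doing so would slow a guard.

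**Lemma 4.3** *The fairest routing of this network has throughput at most $2L+1$.*

*Proof.* Let $r$ give rate $y_i$ to each connection of class $i$ along the spine, and rate $2Ly_i$ to guard $i$ along $\Gamma_i$. This allocation is feasible, and its throughput is $2L+\sum_{i=1}^{L-1}2Ly_i\le2L+1$. Its rates are strictly increasing along the list

$$\text{class }0,\ \text{class }1,\ \text{guard }1,\ \text{class }2,\ \dots,\ \text{guard }L-1,\ \text{class }L.$$

Let $r'$ be a single-path allocation at least as fair as $r$. All its rates are positive. We show by induction along the list that $r'=r$. If the two agree on all earlier groups, then every member of the current group has $r'$-rate at least its $r$-rate, since otherwise $r'$ would be less fair.

Suppose the current group is guard $i$. The only path to its terminal of width greater than $Ly_i$ is $\Gamma_i$. So the guard uses $\Gamma_i$ and saturates it, and its two rates agree. It also follows that no other connection can reach the spine through a vertex of $\Gamma_i$ other than $s$.

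Suppose the current group is class $i$. Apart from $e_i$, the only edges entering $\{v_0,\dots,v_i\}$ come from the paths $\Gamma_l$ with $l<i$, and these edges are unused. Thus classes $0,\dots,i$ all pass through $e_i$. Their $r$-rates already sum to its capacity $L+i$, so the rates of class $i$ agree. ■

**Theorem 4.4** *Over directed single-source networks with arbitrary capacities and at most $k$ connections, the largest ratio between the maximum single-path throughput and the throughput of the fairest routing is $\Theta(\log k/\log\log k)$.*

*Proof.* For the upper bound, take $B=\max(2,\sqrt{\log k})$ in Lemma 4.2. For the lower bound, take the largest $L$ with $(4L)^{L+1}\le k$. The ratio in the example is at least $L(L-1)/(2L+1)$. ■

## 5 Coordinate-Wise Fairness in Full-Duplex Networks

In this section the network consists of *links*, each of which is a pair of opposite edges of capacity 1. Let $r^*$ be the fairest fractional allocation subject to $r_i^*\le1$ for all $i$. The cap is natural, since no single path carries more. Megiddo's algorithm [15] computes $r^*$ and a flow achieving it in polynomial time.

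We will partition the connections into small groups, and give each group a set of edges that no other group uses. Clustering terminals along a tree is a standard step in unsplittable routing; see, for example, [10]. Here we need the clusters and the paths that feed them to use opposite directions of every link they share.

### Rounding Along a Forest

Describe the flow by its net value $\varphi\in[-1,1]$ on each link, and call a link *slack* if $|\varphi|<1$. While the slack links contain a cycle, push flow around it until one of them is no longer slack. The slack links then form a forest, which we take to include all vertices.

All connections with terminals in the same tree have the same rate in $r^*$. Otherwise we could shift a little flow through the tree from a larger rate to a smaller one, and obtain a fairer allocation. Similarly, connections with terminals in the tree containing $s$ have rate 1.

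Root the tree containing $s$ at $s$, and root the other trees arbitrarily. Let $M_v$ be the total rate of the connections with terminals in the subtree of $v$, and let $\theta_v=M_v-\lfloor M_v\rfloor$. At every root, $M_v$ is an integer. For a tree not containing $s$, this is because all links leaving the tree carry integer flow. For $v\neq s$, define

$$\kappa_v=\lfloor M_v\rfloor-\sum_{w\text{ child of }v}\lfloor M_w\rfloor\ \ge\ 0 .$$

**Lemma 5.1** *There are edge-disjoint paths from $s$, with $\kappa_v$ of them ending at each $v\ne s$, none of which uses a forest link in the direction from parent to child.*

*Proof.* Let $v$ have parent $u$, and let $\varphi(u,v)$ be the net flow from $u$ to $v$. The subtree of $v$ receives net flow $M_v$, and every other link leaving it carries integer flow. So $\varphi(u,v)-\theta_v$ is an integer. It lies strictly between $-2$ and $1$, and therefore equals $0$ or $-1$.

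Replace $\varphi(u,v)$ by this value on every forest link. The result is an integer flow that respects the capacities and sends nothing from a parent to its child. The net inflow at $v\ne s$ is now

$$\Bigl(M_v-\sum_w M_w\Bigr)+\sum_w\theta_w-\theta_v=\kappa_v,$$

where $w$ ranges over the children of $v$. A path decomposition gives the required paths. ■

### Forming the Groups

Give connection $i$ the weight $r_i^*$. We process each tree from the leaves up. Every vertex $v$ passes to its parent at most one set of connections, of total weight at most $\theta_v$.

The *items* at $v$ are the sets passed up by its children and the individual connections with terminal $v$. Each item weighs at most 1, and together they weigh at most $\kappa_v+\theta_v$. Add items to a group until its weight is at least 1, then close it and start another. Each closed group weighs less than 2, and at most $\kappa_v$ groups are closed.

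If fewer than $\kappa_v$ groups are closed, make any remaining items one more group. Otherwise the remaining items weigh at most $\theta_v$, and we pass their union to the parent. Nothing remains at a root, where $\theta_v=0$. Nothing is passed up anywhere in the tree containing $s$, since all its rates are 1.

**Theorem 5.2** *In a single-source network in which every link has unit capacity in both directions, one can find in polynomial time a routing whose exact equilibrium satisfies $r_i>r_i^*/2$ for every connection $i$. No factor smaller than 2 can be guaranteed, even coordinate-wise.*

*Proof.* Give each group formed at $v$ one of the $\kappa_v$ paths of Lemma 5.1. Also give it the parent-to-child edges of the links along which its members were passed up. Only one set is passed along each link, and the paths avoid these edges. So different groups receive disjoint sets of edges.

The edges of a group contain a path from $s$ to each of its terminals, and we route its connections on such paths. The members of a group lie in one tree, so they have a common weight $w$. There are fewer than $2/w$ of them. The bottleneck of each member is used only by that group, so its equilibrium rate exceeds $w/2$.

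For tightness, join $s$ to a single vertex by $m$ parallel links, and place $m+1$ terminals there. Every rate in $r^*$ is $m/(m+1)$. In any routing two connections share an edge, and one of them receives at most $1/2$. The ratio tends to 2 as $m$ grows. ■
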